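# Globally Optimal Uniform Approximation by Free-Knot Splines: An Alternation Theorem, a Polynomial-Time Algorithm, and the Cost of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best uniform approximation by polynomial splines whose knots are free. Characterizing and computing such approximations is a long-standing problem: the known necessary conditions are local, and they do not match the known sufficient ones. We settle the problem for continuous splines of every degree and with any number of pieces. Following an idea used by Fattahi and Gómez for time-varying Markov random fields, we impose the error as a box constraint and minimize the number of changes exactly, by a greedy pass that also proves its own optimality. This gives an alternation condition that is necessary and sufficient for *global* optimality. For discrete data, it also gives an algorithm that finds a certified $\varepsilon$-optimal spline in time polynomial in the input size and $\log(1/\varepsilon)$. In contrast, we prove that the same task is NP-hard for $C^r$ splines of degree $d$ whenever $1\le r<d$, except for three pairs $(d,r)$ that remain open.

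## 1 Introduction

Splines are a standard way to represent functions and signals, and they are most economical when their knots adapt to the data. With fixed knots, minimizing the largest error is a convex problem with a complete theory [13]. With free knots, the problem is nonconvex. Characterizing its solutions was posed as a research problem by Nürnberger [14], and it is still described as open in [15, 16].

Existing results have two limitations. First, the sharpest necessary conditions describe stationary points, and they cannot tell a local minimum from a global one. Second, beyond degree one, the available algorithms are local, heuristic or enumerative. In this work we remove both limitations for continuous splines, the class studied in [2, 3, 15, 16]. We also show that, for all but three smoother classes, no comparably efficient solution exists unless P = NP.

**Notations.** Throughout, $X\subset\mathbb R$ is nonempty and compact, $f$ is continuous on $X$, and $\|g\|_X=\max_X|g|$. The polynomials of degree at most $d\ge1$ form the space $\Pi_d$. For $0\le r<d$, the set $S_k^r$ consists of the $C^r$ functions on $\mathbb R$ made of at most $k$ pieces from $\Pi_d$, joined at arbitrary real knots. The optimal error is
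$$E_k^r=\inf_{s\in S_k^r}\|f-s\|_X .$$
The superscript is dropped when $r=0$. For a polynomial or a vector, $\|\cdot\|_\infty$ is the largest absolute coefficient; for a matrix, it is the induced norm.

All proofs are in the appendix.

### 1.1 Warm-up: Equioscillation of a Two-Piece Spline

By Chebyshev's theorem, a single polynomial is optimal exactly when its error attains its maximum with alternating signs at $d+2$ points. The next example shows that, with free knots, these extremal points do not carry enough information.

**Example 1.** *Let $d=k=2$ and $X=\{\pm1,\pm2,\pm3\}$. Let $f$ be odd, with $f(1)=2$, $f(2)=3$ and $f(3)=10$. The error of $p(x)=(-7x^2+8x+7)/9$ alternates with magnitude $10/9$ at $-3,-2,-1,1$. Let $\bar s\in S_2$ equal $p$ up to the knot $3/2$, with $\bar s(2)=2$ and $\bar s(3)=11$. Its error is $10/9$. No spline with its knot in $[1,\infty)$ does better, so $\bar s$ is a local minimizer. It is not a global one, because $x|x|$ has error $1$.*

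*Now change two values, setting $\tilde f(2)=1$ and $\tilde f(3)=12$. The spline $\bar s$ keeps the same error, the same extremal points and the same signs at those points. As we show below, it is a global minimizer for $\tilde f$.*

## 2 Proposed Approach

Fattahi and Gómez [4] estimate a sparsely changing parameter by minimizing an exact $\ell_0$ objective inside an $\ell_\infty$ box around the data. Their basic routine holds each value for as long as the box permits. Every forced stop marks a stretch on which any feasible sequence must change, and these stretches prove optimality. We apply this idea to the problem
$$\min\ \#\{\text{pieces of }s\}\qquad\text{s.t.}\qquad f-\lambda<s<f+\lambda\ \text{ on }X. \tag{1}$$
Its value exceeds $k$ exactly when $E_k\ge\lambda$.

The difficulty is that continuity couples the pieces, so disjoint infeasible stretches no longer give a tight bound. In Example 1, two unconnected quadratics interpolate the data, although $E_2=1$. The right obstructions are allowed to overlap, provided that their polynomials do not cross on the overlap.

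**Definition 1.** A **$\lambda$-link** is a polynomial $p\in\Pi_d$, a sign $\sigma$, and points $x_0<\dots<x_{d+1}$ of $X$ such that
$$\sigma(-1)^j(p-f)(x_j)\ge\lambda,\qquad j=0,\dots,d+1 .$$
A **$\lambda$-chain of length $k$** is a sequence of $\lambda$-links $(p_i,\sigma_i,x_{i,0},\dots,x_{i,d+1})$, $i=1,\dots,k$, such that for every $i\ge2$:

- **(C1)** $x_{i,0}\ge x_{i-1,d}$ and $x_{i,1}\ge x_{i-1,d+1}$;
- **(C2)** $\sigma_i(p_i-p_{i-1})(x)\ge0$ whenever $x_{i,0}<x<x_{i-1,d+1}$.

Our first result shows that chains are the only obstructions.

**Theorem 1 (Global alternation).** *For every $\lambda>0$, we have $E_k\ge\lambda$ if and only if there is a $\lambda$-chain of length $k$. In particular, a spline $s\in S_k$ with positive error is a best approximation if and only if there is a $\|f-s\|_X$-chain of length $k$.*

For $k=1$, this is the classical duality of Chebyshev and de la Vallée Poussin. For general $k$, it implies that the optimal error on $X$ equals the optimal error on some subset of at most $k(d+2)$ points.

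**Theorem 2 (Computational complexity).** *Let $X$ consist of $n$ rational points, let $f$ take rational values, and let $d,k\le n$ be part of the input. Given a rational $\varepsilon>0$, one can compute a rational spline $s\in S_k$ with*
$$\|f-s\|_X\le E_k+\varepsilon$$
*using a number of bit operations polynomial in the input size and $\log(1/\varepsilon)$. Unless $\|f-s\|_X\le\varepsilon$, the algorithm also returns a rational chain that proves this inequality.*

The next theorem shows that the assumption $r=0$ is essential.

**Theorem 3 (Hardness of smooth splines).** *Fix $1\le r<d$ with $(d,r)\notin\{(2,1),(3,2),(4,3)\}$. Given finite rational data, an integer $k$ and a rational $\varepsilon>0$, it is NP-hard to distinguish $E_k^r\le1-\varepsilon$ from $E_k^r\ge1$.*

For these classes, Theorem 2 therefore has no analogue unless P = NP. Unless NP = coNP, there are also no polynomial-size, polynomial-time checkable certificates for $\varepsilon$-accurate lower bounds.

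**Example 1 (continued).** *Use the points $(-3,-2,-1,1)$ and $(-1,1,2,3)$, with $\sigma_1=\sigma_2=1$. For $f$, the polynomials $p_1=-x^2$ and $p_2=x^2$ form a $1$-chain, so $x|x|$ is optimal. For $\tilde f$, the polynomials $p_1=p$ and $p_2=p+(x-1)(41x-58)/9$ form a $(10/9)$-chain, so $\bar s$ is optimal.*

## 3 Related Works

**Optimality conditions.** The classical necessary conditions and sufficient conditions are collected in [13]. For continuous splines, Sukhorukova and Ugon [16] characterize Demyanov–Rubinov stationarity by alternation, and Crouzeix, Sukhorukova and Ugon [2, 3] extend this local theory. Pham, Peiris and Sukhorukova [15] treat $d=1$, $k=2$ by mixed-integer programming and give two sufficient conditions for global optimality. Both are special chains of length two.

**Greedy and minimum-link methods.** If the pieces need not join, the problem decouples and has long been understood [10, 12]. The routine of [4] corresponds to constant pieces. Reusing the resulting knots for a continuous spline [12] may fail to give even a local minimum [16].

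For $d=1$, exact algorithms are known in computational geometry [5, 6, 7, 17], and we claim no new algorithm in that case. We borrow the notion of a *window* from this literature. Maier [11] combines windows with alternation for smooth circular-arc splines. A polynomial of higher degree can cross a window many times, and the admissible continuations form a nonconvex set. To our knowledge, neither a global characterization nor an algorithm polynomial in $k$ and $\log(1/\varepsilon)$ was known for continuous splines of any degree $d\ge2$.

**Hardness.** Kostitsyna, Löffler, Polishchuk and Staals [9] encode Partition by a sequence of binary gadgets, for minimum-link paths among obstacles. Our reduction has the same outline. It uses different gadgets, which rest on the requirement that knots be real.

## 4 On Windows and Attachable Polynomials

Fix $\lambda>0$ and write $l=f-\lambda$ and $u=f+\lambda$. The **window** of a link with polynomial $p$ is the interval $[y,\tau]=[x_d,x_{d+1}]$. The link is **tight** if $l\le p\le u$ on $X\cap[y,\tau)$. Negating $f$, all polynomials and all signs preserves chains. For a tight link we may therefore assume that
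$$p(y)=u(y),\qquad p(\tau)\le l(\tau). \tag{2}$$
Thus $p$ cuts across the box from top to bottom. The next piece must meet this cut before it touches the upper boundary, when followed leftward from $\tau$. Accordingly, we define the set of **attachable** polynomials
$$\mathcal A=\{q\in\Pi_d:\ \text{for some }c\in[y,\tau),\ \ q(c)<p(c)\ \text{ and }\ q<u\text{ on }X\cap[c,\tau]\}.$$
Before the first link is chosen, we set $\tau=\min X$ and $\mathcal A=\Pi_d$.

**Lemma 1.** *Suppose that (2) holds.*

*(a) The set $\mathcal A$ is open. If $q\in\mathcal A$ and $\tilde q\in\Pi_d$ satisfies $\tilde q\le q$ on $[y,\tau]$, then $\tilde q\in\mathcal A$.*

*(b) We have $q\notin\mathcal A$ if and only if some $z\in X\cap[y,\tau]$ satisfies $q(z)\ge u(z)$ and $q\ge p$ on $(z,\tau)$.*

*(c) If $Y\subset X\cap[\tau,\infty)$ contains $\tau$ and has at most $d$ points, then some $q\in\mathcal A$ equals $f$ on $Y$.*

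The monotonicity in part (a) replaces convexity. Part (b) explains (C2): when attachability is the binding constraint, it supplies one more alternation point inside the previous window. We prove Theorem 1 by repeatedly extending attachable polynomials as far to the right as possible.

## 5 Solution Method

### 5.1 Finite data

Let $X$ be finite with smallest gap $g$, and set $\Lambda=(\operatorname{diam}X/g)^d$. For $T\in X\cap[\tau,\infty)$ and $\beta\ge\lambda$, define the polyhedron
$$Q(T,\beta)=\{q\in\Pi_d:\ |q-f|\le\lambda\text{ on }X\cap[\tau,T),\ \ |q-f|(T)\le\beta\}.$$
The pair $(T,\beta)$ is **good** if $Q(T,\beta)$ meets $\mathcal A$. By Lemma 1(c), this holds whenever $X\cap[\tau,T]$ has at most $d$ points. Otherwise $Q(T,\beta)$ is bounded. If it is nonempty, let $q_{T,\beta}$ minimize $q(\tau-1)$ over it.

The next lemma is a discrete form of a classical extremal property of polynomials that oscillate between two bounds; see [8].

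**Lemma 2.** *The constraints of $Q(T,\beta)$ are active for $q_{T,\beta}$ at points $\xi_0<\dots<\xi_d$, where $q_{T,\beta}-f$ has sign $(-1)^{j+1}$ at $\xi_j$. For every $\tilde\beta\ge\beta$ and $\tilde q\in Q(T,\tilde\beta)$,*
$$q_{T,\beta}\le\tilde q+\Lambda(\tilde\beta-\beta)\qquad\text{on }[\min X,\tau].$$
*If $\xi_d\ne T$, the last term can be omitted.*

Taking $\tilde\beta=\beta$ and using Lemma 1(a), we see that such a pair is good exactly when $q_{T,\beta}\in\mathcal A$. The nonconvex search therefore reduces to one linear program, followed by the univariate sign tests of Lemma 1(b).

**Algorithm 1: $\texttt{Greedy}(\lambda,\delta)$**

Set $\tau=\min X$ and $\mathcal A=\Pi_d$. For $i=1,\dots,k$:

1. If $(\max X,\lambda)$ is good, choose $p_i\in Q(\max X,\lambda)\cap\mathcal A$ and **return** the spline assembled from $p_1,\dots,p_i$.
2. Find the least $T$ for which $(T,\lambda)$ is not good. Compute $\beta_0=\min\{\beta\ge\lambda:Q(T,\beta)\ne\emptyset\}$.
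3. If $(T,\beta_0)$ is good, set $\beta=\beta_0$. Otherwise, find by bisection a value $\beta\in\beta_0+(\delta/\Lambda)\mathbb Z_{\ge0}$ such that $(T,\beta)$ is not good and $(T,\beta+\delta/\Lambda)$ is good.
4. Append $p_i=q_{T,\beta}$ to the chain, as a link with last point $T$. Update the window and $\mathcal A$.

If the loop ends, **return** the chain.

The points of each link and the assembly of the spline are specified in Appendix A.4.

**Proposition 1.** *For rational $\lambda,\delta>0$, $\texttt{Greedy}(\lambda,\delta)$ runs in polynomial time. It returns either a $\lambda$-chain of length $k$, or a spline in $S_k$ with error at most $\lambda+2k\delta$.*

Theorem 2 follows by bisection on $\lambda$.

### 5.2 Functions on an interval

Let $f$ be continuous on $[0,1]$, with modulus of continuity $\omega$. A spline fitted to samples can be inaccurate between them, but only its short pieces need repair.

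**Proposition 2.** *Let $H=n^{-1/2}<1/\max\{2d^2,k\}$. From any $s\in S_k$ with error $\lambda$ on $\{0,1/n,\dots,1\}$, one can construct a spline in $S_k$ whose error on $[0,1]$ is at most*
$$\frac{\lambda+\omega(H)}{1-2d^2H}+\omega(kH).$$

A chain on the grid is also a chain on $[0,1]$. Theorem 2 and Proposition 2 thus give upper and lower bounds that converge to the global optimum for every continuous $f$.

## 6 Smooth Splines

We now describe the gadget behind Theorem 3. Here and in the related proofs, implied constants depend only on $d$, and $O(\cdot)$ applied to a polynomial refers to its coefficients. Given small parameters $\delta$ and $\theta$, define the following quantities.

| Case | $\nu$ | $m$ | $\alpha$ | $\kappa$ | $g_\delta(x)$ |
|---|---|---|---|---|---|
| I: $1\le r\le d-2$ | $1$ | $r$ | $2$ | $2/3$ | $x^2-\delta^2$ |
| II: $r=d-1\ge4$ | $3$ | $d-4$ | $4$ | $8/15$ | $(x^2-\delta^2)^2+\theta\delta^4$ |

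For a polynomial $e$, let $J(e)=(e(0),e'(0),\dots,e^{(m-1)}(0))$, and let $w=(0,\dots,0,1)\in\mathbb R^m$. The **increment** of a spline is its last piece minus its first piece.

**Lemma 3 (Binary switch).** *Let $0<\delta\le\theta$ with $\theta$ sufficiently small, and let $g\in\Pi_{d-m}$ satisfy $\|g-g_\delta\|_\infty\le\theta^2\delta^\alpha$.*

*(a) Suppose a $C^r$ spline has at most $\nu$ knots, all in $[-1,1]$, and its increment $D$ satisfies $D^{(m)}=g$. Then it has exactly $\nu$ knots, they lie in $[-2\delta,2\delta]$, and*
$$J(D)=\pm\kappa\delta^{\alpha+1}w+O(\sqrt\theta\,\delta^{\alpha+1}).$$

*(b) Such a spline exists for each of the two signs.*

A group of $\nu$ knots thus makes a binary choice, which is recorded in $m\ge1$ derivatives. The reduction carries these derivatives from one group to the next and adds up the choices. When $r=0$, there are no such derivatives to carry.

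Case II also covers the classical class in which knots are counted with multiplicity [13]. On a finite set, that class has the same optimal error, since multiple knots are limits of simple ones.

## 7 Conclusion

We treated free-knot approximation as exact minimization of the number of pieces inside a box. For continuous splines of any degree, a greedy pass yields both a global alternation theorem and a polynomial-time algorithm. Requiring even one continuous derivative makes the problem NP-hard, except possibly for $C^1$ quadratics, $C^2$ cubics and $C^3$ quartics. We do not resolve these three cases. Our reduction also uses an exponentially small $\varepsilon$, so it does not exclude algorithms for smooth splines that are polynomial in $1/\varepsilon$.

## A Proofs

We repeatedly use a standard device. Let $e$ be continuous and nowhere zero on a nonempty compact set $C\subset\mathbb R$. Then $C$ splits into finitely many consecutive maximal **blocks** on which $e$ has constant sign. If there are $b$ blocks, placing one root strictly between each pair of consecutive blocks gives a polynomial $h_0$ of degree $b-1$ with $h_0e<0$ on $C$. We call $h_0$ the **correction polynomial**.

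### A.1 Proof of Lemma 1

(a) The same witness $c$ works in both statements, because the inequalities are strict and $X\cap[c,\tau]$ is compact.

(b) Suppose that $z$ exists. Then $q(z)\ge u(z)$ rules out every witness $c\le z$, and $q\ge p$ rules out every $c\in(z,\tau)$.

Conversely, let $q\notin\mathcal A$. Some point of $X\cap[y,\tau]$ satisfies $q\ge u$, since otherwise $c=y$ is a witness by (2). Let $z$ be the largest such point. For $c\in(z,\tau)$ we have $q<u$ on $X\cap[c,\tau]$, and hence $q(c)\ge p(c)$.

(c) Let $q_0$ interpolate $f$ on $Y$. Since $q_0(\tau)<u(\tau)$, there is $c\in[y,\tau)$ with $q_0<u$ on $X\cap[c,\tau]$. The polynomial $\prod_{\xi\in Y}(\xi-x)$ is nonnegative on $[c,\tau]$ and positive at $c$. Subtracting a large multiple of it from $q_0$ gives $q$. $\square$

### A.2 Proof of Theorem 1

**Sufficiency.** Suppose that a chain exists and that $s\in S_k$ has error less than $\lambda$. Let its knots be $t_1\le\dots\le t_{k-1}$, with $t_0=-\infty$ and $t_k=\infty$. Then
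$$\sigma_i(-1)^j(p_i-s)(x_{i,j})>0\qquad\text{for all }i,j. \tag{3}$$
Hence $p_i-s$ has a zero $\zeta_{i,j}\in(x_{i,j},x_{i,j+1})$ for each $j=0,\dots,d$. We show by induction that $t_i\le\zeta_{i,d}$. For $i=k$, this is a contradiction.

First, $p_i-s$ has a zero $\zeta$ with $t_{i-1}\le\zeta<x_{i,1}$. If $i=1$ or $x_{i,0}\ge\zeta_{i-1,d}$, take $\zeta=\zeta_{i,0}$. Otherwise, the point $c=\zeta_{i-1,d}\ge t_{i-1}$ satisfies
$$x_{i,0}<c<x_{i-1,d+1}\le x_{i,1}.$$
Since $s(c)=p_{i-1}(c)$, condition (C2) gives $\sigma_i(p_i-s)(c)\ge0$. By (3), the same function is negative at $x_{i,1}$, so it has a zero in $[c,x_{i,1})$.

Now suppose that $t_i>\zeta_{i,d}$. Then $\zeta,\zeta_{i,1},\dots,\zeta_{i,d}$ are $d+1$ distinct zeros of $p_i-s$ within the $i$-th piece. Thus $s=p_i$ on that piece. The piece contains $x_{i,1}$, which contradicts (3).

**Necessity.** Assume that $E_k\ge\lambda$. Say that a function **fits** on a set $I$ if it lies strictly between $l$ and $u$ on $X\cap I$. We prove the following statement for $i=1,\dots,k$.

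> $(H_i)$ There is a $\lambda$-chain of length $i$, whose last link has polynomial $p$ and window $[y,\tau]$. There are also $s_n\in S_i$ and $\tau_n\uparrow\tau$ such that $s_n$ fits on $(-\infty,\tau_n]$. Each $s_n$ is a polynomial on $[y,\infty)$, and these polynomials converge to $p$.

Passing to the limit shows that the last link in $(H_i)$ is tight, so we may assume (2). Let $0\le i<k$. We derive $(H_{i+1})$ from $(H_i)$, using $\tau=\min X$ and $\mathcal A=\Pi_d$ when $i=0$.

*Step 1: gluing.* We claim that if $q\in\mathcal A$ fits on $[\tau,T]$, where $T\ge\tau$, then some $s\in S_{i+1}$ fits on $(-\infty,T]$ and equals $q$ on $[\tau,\infty)$.

This is clear for $i=0$. Otherwise, let $c$ witness $q\in\mathcal A$. Since $q(\tau)>l(\tau)\ge p(\tau)$, there is $c'\in(c,\tau)$ with $q(c')>p(c')$ and $q>l$ on $X\cap[c',\tau]$. For large $n$, we have
$$\tau_n\ge c',\qquad q(c)<s_n(c),\qquad q(c')>s_n(c').$$
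Let $t$ be the last point of $[c,c']$ at which $q=s_n$. Define $s$ to be $s_n$ up to $t$ and $q$ afterwards. On $X\cap[t,c']$ we have $q\ge s_n>l$, and on $X\cap[t,\tau]$ we have $q<u$. This proves the claim.

*Step 2: the greedy choice.* Let $\mathcal T$ be the set of $T\ge\tau$ such that some $q\in\mathcal A$ fits on $[\tau,T]$. It contains $\tau$, by Lemma 1(c). It does not contain $\max X$, by Step 1 and $E_k\ge\lambda$. A polynomial that fits on $[\tau,T]$ also fits on a slightly longer interval. Therefore $\mathcal T=[\tau,T^*)$ for some $T^*>\tau$.

We have $T^*\in X$, since otherwise $X\cap[\tau,T^*]=X\cap[\tau,T]$ for some $T<T^*$. By Lemma 1(c), the set $Y=X\cap[\tau,T^*]$ has at least $d+1$ points.

For $T\in\mathcal T$, define
$$\beta(T)=\inf\{|q-f|(T^*):\ q\in\mathcal A\text{ fits on }[\tau,T]\}.$$
This function is nondecreasing; let $\beta^*$ be its limit as $T\uparrow T^*$. If $Y$ is finite, $\beta(T)$ is eventually constant. If $Y$ is infinite, the admissible polynomials eventually lie in a fixed bounded set. In both cases $\beta^*<\infty$.

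Choose $T_n\uparrow T^*$ and $q_n\in\mathcal A$ fitting on $[\tau,T_n]$, with $|q_n-f|(T^*)\to\beta^*$. The $q_n$ are bounded at $T^*$ and at $d$ other points of $Y$. After passing to a subsequence, they converge to some $q\in\Pi_d$.

If $\beta^*<\lambda$, then for large $n$ the polynomial $q_n$ also fits on a fixed neighborhood of $T^*$. This would give $T^*\in\mathcal T$. Hence $\beta^*\ge\lambda$, and $T^*$ belongs to the compact set
$$C=\{x\in Y:\ |q-f|(x)\ge\lambda\}.$$

*Step 3: no improving direction.* We claim that no $h\in\Pi_d$ has both of the following properties:

- (i) $h(T^*)\ne0$, and $h\cdot(q-f)\le0$ on a relatively open set $U$ with $C\subset U\subset Y$;
- (ii) $q\in\mathcal A$, or $h\le0$ on $[y,\tau]$.

Suppose that $h$ exists. Shrink $U$ so that $|q-f|>\lambda/2$ on $U$. Fix a small $\eta>0$ and let $n$ be large. By (ii) and Lemma 1(a), we have $q_n+\eta h\in\mathcal A$.

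This polynomial fits on the compact set $Y\setminus U$, because $|q-f|<\lambda$ there. On $U$, adding $\eta h$ does not increase $|q_n-f|$. Hence $q_n+\eta h$ fits on $[\tau,T_n]$. Its error at $T^*$ tends to $\beta^*-\eta|h(T^*)|$, which contradicts $\beta(T_n)\to\beta^*$.

*Step 4: the new link.* Let $C$ have $b$ blocks for $q-f$, with correction polynomial $h_0$. Choose one point from each block, taking $T^*$ from the last.

If $b\ge d+2$, the last $d+2$ of these points make $q$ a link. They all lie in $[\tau,\infty)$, so (C1) holds and (C2) is vacuous.

Suppose that $b\le d+1$. Then $h_0\in\Pi_d$ satisfies (i), so it must violate (ii). It follows that $q\notin\mathcal A$. It also follows that $q-f$ is negative on the first block, since otherwise $h_0<0$ on $(-\infty,\tau]$. Thus $h_0>0$ on $(-\infty,\tau]$.

If $b\le d$, then $(x-\tau)h_0\in\Pi_d$ satisfies both (i) and (ii). Therefore $b=d+1$. Take $z$ from Lemma 1(b). It strictly precedes the chosen points, because $z\le\tau$ and $q-f$ is positive at $z$. Together with them, it makes $q$ a link with sign $+1$. Condition (C1) holds because $z\ge y$ and the other points are at least $\tau$. Condition (C2) is the inequality $q\ge p$ on $(z,\tau)$.

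In both cases, the new window ends at $T^*$ and lies in $[\tau,\infty)$. Applying Step 1 to each $q_n$ proves $(H_{i+1})$. $\square$

### A.3 Proof of Lemma 2

Write $q=q_{T,\beta}$. Label each active point by the sign of $q-f$, and add the point $\tau-1$ with a positive label. If there were at most $d+1$ blocks, a small multiple of the correction polynomial would decrease $q(\tau-1)$ while preserving all constraints. Hence there are at least $d+2$ blocks. Choose $\xi_0,\dots,\xi_d$ from blocks $2,\dots,d+2$.

Let $L_0,\dots,L_d$ be the Lagrange basis at these points, so that
$$\tilde q-q=\sum_j(\tilde q-q)(\xi_j)L_j .$$
On $[\min X,\tau]$, we have $0\le(-1)^jL_j\le\Lambda$. The number $(-1)^j(\tilde q-q)(\xi_j)$ is nonnegative if $\xi_j\ne T$, and is at least $-(\tilde\beta-\beta)$ if $\xi_j=T$. Both claims follow. $\square$

### A.4 Proofs of Proposition 1 and Theorem 2

**The links.** In line 2, the set $X\cap[\tau,T]$ has at least $d+1$ points, so $T>\tau$. We show that $q=p_i$ extends the chain and satisfies $q-\delta\in\mathcal A$.

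Suppose first that $(T,\beta_0)$ is good. Then $q\in\mathcal A$ and $\beta_0>\lambda$. By minimality of $\beta_0$, the point $T$ is active. The active points form at least $d+2$ blocks, since otherwise the correction polynomial would make every constraint strict. Representatives of the last $d+2$ blocks, ending at $T$, give a link in $[\tau,T]$.

Suppose next that $(T,\beta_0)$ is not good. Then $q\notin\mathcal A$, while some $\tilde q\in Q(T,\beta+\delta/\Lambda)$ lies in $\mathcal A$. Lemma 2 gives $q-\delta\le\tilde q$ on $[y,\tau]$, so $q-\delta\in\mathcal A$. Moreover $\xi_d=T$, since otherwise $q\le\tilde q$ there and $q\in\mathcal A$. With $z$ from Lemma 1(b), the points $z<\xi_0<\dots<\xi_d$ give a link with sign $+1$ that satisfies (C1) and (C2).

In both cases, $|q-f|\le\lambda$ on $X\cap[\tau,T)$ and the new window lies in $[\tau,T]$. Hence the new link is tight.

**The spline.** Suppose that the algorithm stops in line 1. Consider consecutive polynomials $p=p_j$ and $q=p_{j+1}$, with the window $[y,\tau]$ of $p$ normalized as in (2). We have $q(\tau)\ge l(\tau)\ge p(\tau)$. Let $c$ witness $q-\delta\in\mathcal A$.

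Let $t^*$ be the largest point of $[y,\tau]$ at which $q-p\le\delta$; then $t^*\ge c$. If $t^*=\tau$, set $t_j=\tau$. Otherwise, approximate this root of $q-p-\delta$ by a rational $t_j\in[t^*,\tau]$ with $(q-p)(t_j)\le2\delta$. In both cases $q\ge p$ on $[t_j,\tau]$. Therefore
$$0\le(q-p)(t_j)\le2\delta,\qquad l\le q\le u+\delta\ \text{ on }X\cap[t_j,\tau].$$

Each window begins at or after the end of the previous one, so the $t_j$ are nondecreasing. The function that switches from $p_j$ to $p_{j+1}$ at $t_j$ has error at most $\lambda+\delta$. We remove its jumps by adding a constant of size at most $2(k-1)\delta$ to each piece. The result lies in $S_k$ and has error at most $\lambda+2k\delta$.

**Running time.** Let $L$ be the encoding length of $(X,f,\lambda,\delta)$. Rational linear programs can be solved in polynomial time. Testing the sign of a rational univariate polynomial on an interval, and approximating its real roots to a given number of bits, also take polynomial time [1]. It remains to bound the sizes of the numbers.

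The value $\beta_0$ has size $\operatorname{poly}(L)$. Let $T^-$ be the predecessor of $T$, and let $q^0\in Q(T^-,\lambda)\cap\mathcal A$. Then $(T,\beta)$ is good for every $\beta\ge|q^0-f|(T)$, which bounds the range of the bisection. We may take $q^0$ to be $q_{T^-,\lambda}$, or the polynomial of Lemma 1(c) with $c=\tau-g/2$. Hence
$$1+\|p_i\|_\infty\le2^{\operatorname{poly}(L)}\,(1+\|p_{i-1}\|_\infty),$$
where $p_0=0$. The denominators do not accumulate, because each link interpolates values $f\pm\lambda$ or $f\pm\beta$ at $d+1$ points of $X$. All sizes and all bisection lengths are therefore polynomial in $L$ and $k$. This proves Proposition 1.

**Proof of Theorem 2.** Set $\delta=\varepsilon/(4k)$. Start with $\lambda_-=0$, $\lambda_+=\|f\|_X$ and the zero spline. Run Algorithm 1 at the midpoint. Raise $\lambda_-$ to the midpoint if it returns a chain, and lower $\lambda_+$ to the midpoint if it returns a spline. Stop when $\lambda_+-\lambda_-\le\varepsilon/2$.

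The last spline has error at most $\lambda_++\varepsilon/2\le\lambda_-+\varepsilon$. Either $\lambda_-=0$, or the last chain proves $E_k\ge\lambda_-$ by Theorem 1. $\square$

### A.5 Proof of Proposition 2

Call a piece *long* if its part in $[0,1]$ has length at least $H$. A long piece exists, since $kH<1$. Each point $x$ of such a part lies in a closed subinterval $I$ of it of length $H$. Put $K=\max_{t\in I}|s(t)-f(x)|$.

At the grid points $t\in I$, we have $|s(t)-f(x)|\le\lambda+\omega(H)$. Every point of $I$ is within $1/n=H^2$ of such a grid point. Markov's inequality gives $|s'|\le2d^2K/H$ on $I$. Hence $K\le\lambda+\omega(H)+2d^2HK$, and the error at $x$ is at most
$$\lambda'=\frac{\lambda+\omega(H)}{1-2d^2H}.$$

Replace each maximal run of short pieces by the segment joining its endpoint values. If the run touches $0$ or $1$, use the constant value at its other endpoint. This preserves continuity and adds no pieces. Each run has length at most $kH$, so the error on it is at most $\lambda'+\omega(kH)$. $\square$

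### A.6 Proof of Lemma 3

**Case I.** A knot is needed, since $g\ne0$. The increments at a single knot $z$ are exactly the polynomials that vanish to order $r+1$ at $z$. Thus the condition is that $g(z)=0$ and that $D$ is the $r$-fold integral of $g$ from $z$.

A root of $g$ in $[-1,1]$ satisfies $z^2-\delta^2=O(\theta^2\delta^2)$, so $z=\pm\delta(1+O(\theta^2))$. Both signs occur, because $g(0)<0<g(\pm2\delta)$. Finally,
$$D^{(m-1)}(0)=-\int_0^zg=\pm\tfrac23\delta^3+O(\theta^2\delta^3),$$
and the lower derivatives at $0$ are $O(\delta^4)$.

**Case II.** Write $g(x)=\sum_{j=0}^4\binom4j(-\delta)^j\mu_jx^{4-j}$. Then
$$(\mu_0,\dots,\mu_4)=(1,0,-\tfrac13,0,1+\theta)+O(\theta^2).$$
The increments of splines with knots $\delta z_1,\delta z_2,\delta z_3$ are the polynomials
$$D(x)=\frac{4!}{d!}\sum_{a=1}^3c_a(x-\delta z_a)^d.$$
If there are fewer than three knots, we pad the sum with terms having $z_a=10$ and $c_a=0$. The equation $D^{(m)}=g$ says that $\sum_ac_az_a^j=\mu_j$ for $j\le4$. Define $\mu_j$ by the same sum for $j>4$, and write
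$$R(z)=\prod_a(z-z_a)=z^3-3bz^2+b_2z-b_3 .$$
The sums satisfy Prony's recurrence
$$\mu_{j+3}=3b\mu_{j+2}-b_2\mu_{j+1}+b_3\mu_j. \tag{4}$$
For $j=0,1$, this is a linear system in $(b_2,b_3)$ with a bounded inverse. Its solution is
$$b_2=3+3\theta+O(\theta^2(1+|b|)),\qquad b_3=b+O(\theta^2(1+|b|)). \tag{5}$$

The discriminant of $z^3-3bz^2+3z-b$ is $-108(b^2-1)^2$. The discriminant of a monic cubic has total degree four in its coefficients. Since $R$ has only real roots, we obtain
$$0\le\operatorname{disc}R=-108(b^2-1)^2+O(\theta(1+|b|)^4).$$
This forces $b=\pm1+O(\sqrt\theta)$, and hence $R=(z\mp1)^3+O(\sqrt\theta)$. All $z_a$ therefore lie in $[-2,2]$, and no padding occurred.

By (4), $\mu_5=\pm\frac83+O(\sqrt\theta)$, and $\mu_j=O(1)$ for $j\le d$. Part (a) now follows from
$$D^{(d-j)}(0)=\frac{4!}{j!}(-\delta)^j\mu_j .$$

For part (b), take $b=\pm\sqrt{1+3\theta/2}$ and define $b_2,b_3$ by (4) with $j=0,1$. By (5),
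$$R(z)=(z-b)^3-\tfrac{3\theta}2(z-b)+O(\theta^2).$$
Thus $R(b-\sqrt\theta)>0>R(b+\sqrt\theta)$, and $R$ has three distinct real roots. Choose the $c_a$ to match $\mu_0,\mu_1,\mu_2$ by solving a Vandermonde system. The recurrence then matches $\mu_3$ and $\mu_4$. The two values of $b$ give the two signs. $\square$

### A.7 Proof of Theorem 3

We reduce from the NP-complete problem Partition: given positive integers $a_1,\dots,a_N$, decide whether $\sum_i\pm a_i=0$ for some choice of signs.

**Transfer between switches.** Fix rationals $\xi_0<\dots<\xi_d$ in $(1/3,1/2)$. For $v\in\mathbb R^m$, let $\mathcal Lv\in\Pi_d$ be the unique polynomial that vanishes at $\xi_0,\dots,\xi_{d-m}$ and has $J(\mathcal Lv)=v$. Define a fixed rational matrix $M$ by
$$Mv=J\big((\mathcal Lv)(\cdot+1)\big).$$
Let $\gamma_j$ be the first entry of $M^jw$. We claim that $\gamma_j\ne0$ for all $j\ge1$.

Let $v\ge0$ be nonzero. Write $\mathcal Lv=WV$, where $W=\prod_{j=0}^{d-m}(1-x/\xi_j)$ and $\deg V<m$. The Taylor coefficients of $1/W$ at $0$ are positive, so $V$ is nonzero and has nonnegative coefficients. All roots of $W$ are less than $1$, so $W(1)\ne0$ and no derivative of $W$ at $1$ has the opposite sign. By Leibniz's rule, one of $\pm Mv$ is nonnegative with a positive first entry. Induction proves the claim.

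Since $M$ is fixed and rational, $\|M^j\|_\infty$ and $1/|\gamma_j|$ are at most $2^{O(j)}$.

**Parameters.** Choose an integer $B$ of polynomial bit length, larger than a sufficiently large constant, such that
$$N^d\le B,\qquad\|M^j\|_\infty\le B\ \ (0\le j\le N+1),\qquad B^{-1}\le a_i/|\gamma_{N+1-i}|\le B .$$
Set
$$\theta=B^{-20},\qquad\Delta=B^{-60(\alpha+1)},\qquad\rho_i=\Delta a_i/|\gamma_{N+1-i}| .$$
Compute rationals $\delta_i>0$ with $|\kappa\delta_i^{\alpha+1}-\rho_i|\le\theta\Delta$. Then $\Delta/B\le\delta_i^{\alpha+1}\le2B\Delta$, which gives $\delta_i\le\theta$ and $\theta^2\delta_i^\alpha\ge B^{19}\Delta$. Lemma 3 therefore applies whenever $g-g_{\delta_i}=O(B^4\Delta)$, and it yields
$$J(D)=\pm\rho_iw+O(B^{-9}\Delta). \tag{6}$$

**The instance.** Let $G_i$ be the polynomial with $G_i^{(m)}=g_{\delta_i}$ and $J(G_i)=0$. Put
$$P_0=0,\qquad P_i(x)=P_{i-1}(x)+G_i(x-i).$$
*Cell* $i$ is the interval $(i,i+1)$ for $0\le i<N$, and cell $N$ is $(N,\infty)$.

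A *test* at a point $x$ of cell $i$, with sign $\sigma$ and slack $\eta\in(0,1)$, is the data value $f(x)=P_i(x)-\sigma(1-\eta)$. It has two properties:
$$|s-f|(x)\le1\ \Longrightarrow\ \sigma(s-P_i)(x)\le\eta, \tag{7}$$
$$|s-P_i|(x)\le\eta/2\ \Longrightarrow\ |s-f|(x)\le1-\eta/2. \tag{8}$$
The data consist of the following tests.

- **Guards.** A guard is a group of $d+2$ tests with alternating signs and slack $B^4\Delta$. For $i=1,\dots,N$, place four guards with disjoint convex hulls in $(i-\frac13,i-\frac14)$, and four in $(i+\frac14,i+\frac13)$. Their positions relative to $i$ are fixed rationals.
- **Pins.** A pin at $x$ is a pair of tests at $x$ and $x+B^{-9}$, with opposite signs and slack $B^{-3}\Delta$. Place pins at $\xi_0,\dots,\xi_d$, at $i+\xi_0,\dots,i+\xi_{d-m}$ for $i=1,\dots,N$, and at $N+1$.

Finally, set $k=\nu N+1$ and $\varepsilon=B^{-3}\Delta/2$. The construction takes polynomial time.

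**A spline with error at most $1$ yields a partition.** Let $s\in S_k^r$ be such a spline.

Consider a guard in cell $i$ whose convex hull contains no knot. There $s-P_i$ is a polynomial, so its divided difference of order $d+1$ vanishes. This says that a fixed positive combination of the $d+2$ numbers $\sigma(s-P_i)(x)$ is zero. By (7), each of them is at most $B^4\Delta$, so each is $O(B^4\Delta)$ in absolute value. Hence that polynomial, expanded about $i$ or $i+1$, is $O(B^4\Delta)$.

Suppose that $(i-\frac12,i+\frac12)$ contains at most $\nu\le3$ knots. Then there is a knot-free guard on each side of $i$. Let $D$ be the piece on the right guard minus the piece on the left guard, expanded about $i$. It satisfies $D^{(m)}-g_{\delta_i}=O(B^4\Delta)$. By Lemma 3(a), there are exactly $\nu$ knots between these guards, all within $2\delta_i$ of $i$.

Each of these $N$ disjoint intervals therefore contains at least $\nu$ knots. Since $s$ has at most $\nu N$ knots, each interval contains exactly $\nu$, and all knots lie near the integers.

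Consequently, on the tests of cell $i$ we have $s(x)=P_i(x)+e_i(x-i)$ for a single polynomial $e_i=O(B^4\Delta)$. At each pin, (7) and the bound on $e_i'$ give $s-P_i=O(B^{-3}\Delta)$. Put $v_i=J(e_i)$. Interpolation yields
$$v_0=O(B^{-3}\Delta),\qquad e_i=\mathcal Lv_i+O(B^{-3}\Delta).$$
The increment at $i$, expanded about $i$, is $G_i+e_i-e_{i-1}(\cdot+1)$. Hence (6) gives
$$v_i=Mv_{i-1}\pm\rho_iw+O(B^{-3}\Delta).$$
Unrolling this recursion, we find
$$e_N(1)=\sum_{i=1}^N\pm\rho_i\gamma_{N+1-i}+O(NB\cdot B^{-3}\Delta)=\Delta\sum_{i=1}^N\pm a_i+O(\Delta/B).$$
The pin at $N+1$ gives $e_N(1)=O(B^{-3}\Delta)$. Thus the integer $\sum_i\pm a_i$ is $O(1/B)$, so it is zero. In particular, $E_k^r\ge1$ whenever no partition exists.

**A partition yields a spline with error at most $1-\varepsilon$.** Choose signs $\epsilon_i$ with $\sum_i\epsilon_i\rho_i\gamma_{N+1-i}=0$. Define
$$v_0=0,\qquad v_i=Mv_{i-1}+\epsilon_i\rho_iw,\qquad e_i=\mathcal Lv_i .$$
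Then $e_i=O(B^3\Delta)$, and $e_i(\cdot-i)$ vanishes at the first point of every pin in cell $i$, including the pin at $N+1$.

The polynomial $D_i^*=G_i+e_i-e_{i-1}(\cdot+1)$ satisfies $J(D_i^*)=\epsilon_i\rho_iw$. Apply Lemma 3(b) with $g=(D_i^*)^{(m)}$ and sign $\epsilon_i$. It gives a spline $s_i$ with $\nu$ knots near $0$, whose first piece we may take to be zero. By (6), its last piece differs from $D_i^*$ by a polynomial of degree less than $m$ and size $O(B^{-9}\Delta)$.

Let $s(x)=\sum_is_i(x-i)$, which lies in $S_k^r$. On the tests of cell $i$, the sum telescopes to
$$s(x)-P_i(x)=e_i(x-i)+O(N^mB^{-9}\Delta)=e_i(x-i)+O(B^{-8}\Delta).$$
This is $O(B^3\Delta)$ at the guards and $O(B^{-6}\Delta)$ at both points of each pin. In each case it is at most half the slack. By (8), $\|f-s\|_X\le1-\varepsilon$. $\square$
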